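\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,dsfont}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\p}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\id}{\mathds 1}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\lst}{\le_{\rm st}}
\newcommand{\bX}{\mathbf X}
\newcommand{\eps}{\varepsilon}

\title{A monotone diversification penalty:\\ Sample means, position limits, and majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the average of $n$ iid non-negative losses increases with $n$ in first-order stochastic dominance whenever $x\p(X>x)$ is increasing. Up to a shift, this covers all super-Pareto distributions, and the condition is necessary if the conclusion is to survive independent triggering events. The proof rests on a leave-one-out inequality that does not need identical distributions. It also shows that, under a common position limit, the Value-at-Risk of independent losses of this kind is minimized by holding as few of them as the limit allows. For unequal weights, we answer the majorization question of Chen, Embrechts and Wang for super-Pareto losses in the negative. We then find the exact order on weights for the class of iid losses with $-x\log\p(X\le x)$ increasing, which also contains the super-Pareto losses up to a shift.
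\end{abstract}

\section{Introduction}\label{sec:1}

Insurance relies on the idea that a pool becomes safer for its members as it grows. For catastrophic, operational and cyber losses, fitted models often have infinite mean (see \cite{CW} for a survey), and then the idea can fail completely. The comparison in which it fails is first-order stochastic dominance. For two losses $X$ and $Y$, write $X\lst Y$ if $\p(X>t)\le\p(Y>t)$ for every $t\in\R$. Monotonicity is understood in the weak sense throughout.

\cite{CEW} proved that iid losses $X_1,\dots,X_n$ with an infinite-mean Pareto distribution, or more generally a super-Pareto distribution, satisfy
\begin{equation}\label{eq:CEW}
X_1\lst\theta_1X_1+\dots+\theta_nX_n
\end{equation}
for all non-negative weights summing to one. This compares a pool with a single risk. An insurer, however, usually chooses between two pools, and \eqref{eq:CEW} does not say whether three risks are worse than two. Remark 4 of \cite{CEW} asks whether super-Pareto portfolios are always ranked by the majorization order of their weights.

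Let $\bar X_m=(X_1+\dots+X_m)/m$. A consequence of our main result, Theorem \ref{thm:1}, is that
\begin{equation}\label{eq:chain}
\bar X_1\lst\bar X_2\lst\bar X_3\lst\cdots
\end{equation}
for iid non-negative losses whenever $x\mapsto x\p(X_1>x)$ is increasing. In particular, \eqref{eq:chain} holds for every super-Pareto distribution. At every confidence level, the capital needed per member of the pool can only go up when a new member joins. The condition cannot be weakened if \eqref{eq:chain} is to hold also for losses triggered by independent rare events; see Proposition \ref{prop:nec}.

The chain \eqref{eq:chain} is not a formal consequence of \eqref{eq:CEW}. Applying \eqref{eq:CEW} to blocks gives $\bar X_m\lst\bar X_n$ when $m$ divides $n$, but there are distributions that satisfy \eqref{eq:CEW} for all weights and violate $\bar X_2\lst\bar X_3$ (Remark \ref{rem:notformal}). Nor can \eqref{eq:chain} be obtained from majorization, because the answer to the question above is negative. By Theorem \ref{thm:3}, two portfolios with the same number of positions are ranked for all super-Pareto losses only if their weights are permutations of each other. A proof therefore has to change the number of positions. Ours compares a portfolio with the portfolios obtained by leaving out one risk. Leave-one-out comparisons also underlie the theorem of \cite{ABBN} on the monotonicity of entropy in the central limit theorem, although the arguments are different.

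The leave-one-out inequality does not require identical distributions. It gives a concentration principle under a position limit: for independent losses satisfying the same tail condition, if no weight may exceed $1/m$, then an equally weighted portfolio of exactly $m$ risks minimizes Value-at-Risk (VaR). Theorem \ref{thm:2} then identifies the order that replaces majorization. A portfolio dominates another for all iid losses with $-x\log\p(X_1\le x)$ increasing if and only if, for every $c$, it has no more of its total weight in positions larger than $c$. This order is sufficient for super-Pareto losses. For that smaller class we also give a necessary condition, but we determine the exact order only in special cases; see Remark \ref{rem:open}.

Earlier work falls into two groups. The first extends \eqref{eq:CEW} to further distributions (\cite{CS}, \cite{ALO}, \cite{M}) and to losses with different distributions (\cite{CS}, \cite{V}, \cite{CLW}). There the benchmark is built from single risks. The closest result to Theorem \ref{thm:1} is the one-basket theorem of \cite{V}, which uses our tail condition and compares a portfolio with one risk drawn at random. The second group proves monotonicity in the majorization order, and hence \eqref{eq:chain}, for particular classes. These include one-sided stable laws (\cite{I}), infinite-mean Pareto laws (\cite{CHWZ}), and laws for which $x\mapsto\p(X>1/x)$ is concave (\cite{CHSZ}); see \cite{LM} for infinitely divisible laws. The concavity condition implies our tail condition, but by Theorem \ref{thm:3} no result of this type can cover all super-Pareto laws. \cite{LO} study the comparisons that follow from a given one by splitting weights. To our knowledge, \eqref{eq:chain} was not known for the super-Pareto class.

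Section \ref{sec:2} introduces the two tail conditions and the order on weights, states the results, proves Theorems \ref{thm:1} and \ref{thm:2}, and ends with some remarks. Section \ref{sec:3} concludes. The remaining proofs are in Appendix \ref{app}.

We use the following notation. Let $[n]=\{1,\dots,n\}$ with $n\ge2$, and let $\Delta_n$ be the set of $\theta\in[0,1]^n$ with $\sum_i\theta_i=1$. We call $\theta\in\Delta_n$ a \emph{portfolio} and its positive entries \emph{positions}. The number of positions is $N(\theta)$, and $\|\theta\|=\max_i\theta_i$. For $\bX=(X_1,\dots,X_n)$, put $\theta\cdot\bX=\sum_i\theta_iX_i$, and let $\bX_{-i}$ be $\bX$ without its $i$th component. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $x_+=x\vee0$.

\section{Stochastic dominance between portfolios of infinite-mean risks}\label{sec:2}

\subsection{Subscalable distributions and the large-exposure order}

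A Pareto(1) random variable $Y$ has $\p(Y>y)=1/y$ for $y\ge1$. Following \cite{CEW}, $X$ is \emph{super-Pareto} if it is distributed as $f(Y)$ for an increasing, convex and non-constant $f$, and \emph{regular} if one can take $f(0)=0<f(1)$. By their Proposition 1, a random variable $X$ with essential infimum $z\in\R$ is super-Pareto if and only if $1/\p(X>x)$ is strictly increasing and concave on $[z,\infty)$. We work with two conditions that involve no convexity.

\begin{definition}\label{def:1}
A non-negative random variable $X$ with distribution function $F$ is
\begin{enumerate}[(i)]
\item \emph{subscalable} if $x\mapsto x(1-F(x))$ is increasing on $(0,\infty)$;
\item \emph{max-subscalable} if $x\mapsto-x\log F(x)$ is finite and increasing on $(0,\infty)$.
\end{enumerate}
A non-negative random vector $\bX$ is \emph{conditionally subscalable} if, for each $i$, the conditional distribution of $X_i$ given $\bX_{-i}$ is almost surely subscalable.
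\end{definition}

Condition (i) is called complete subscalability by \cite{V}, and condition (ii) appears in Remark 1 of \cite{CS}. The zero random variable satisfies both, and every other subscalable random variable has infinite mean. Below, a Fr\'echet(1) random variable has distribution function $e^{-1/y}$, $y>0$.

\begin{proposition}\label{prop:classes}
\begin{enumerate}[(i)]
\item A max-subscalable random variable is subscalable. It is distributed as $f(Y)$, where $Y$ is Fr\'echet(1), $f\ge0$, and $f(y)/y$ is increasing.
\item If $X$ is super-Pareto with essential infimum $z$, then $X-z$ is max-subscalable. If $X$ is also regular, then $X$ itself is subscalable.
\end{enumerate}
\end{proposition}

A common shift of the losses does not affect comparisons between portfolios. Hence our sufficient conditions for dominance with iid losses, under either tail condition, apply to all super-Pareto distributions.

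Subscalability is preserved by mixtures and by multiplication with a non-negative constant. Consequently,
\begin{equation}\label{eq:model}
(\xi_1Y_1,\dots,\xi_nY_n)
\end{equation}
is conditionally subscalable whenever $Y_1,\dots,Y_n$ are independent and subscalable and $(\xi_1,\dots,\xi_n)$ is a non-negative random vector independent of them. The factors $\xi_i$ may have any joint distribution. They can be common multiplicative shocks, or indicators of triggering events as in Theorem 1 (ii) of \cite{CEW}. For the same reason, conditional subscalability is preserved when the components are multiplied by non-negative constants.

Next we define the order on portfolios.

\begin{definition}\label{def:2}
For $\theta\in\Delta_n$ and $c>0$, let $L_\theta(c)=\sum_{i=1}^n\theta_i\id_{\{\theta_i>c\}}$. We say that $\theta$ is smaller than $\eta\in\Delta_n$ in the \emph{large-exposure order}, and write $\theta\preceq\eta$, if $L_\theta(c)\le L_\eta(c)$ for all $c>0$.
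\end{definition}

Splitting a position makes a portfolio smaller in this order. So does passing from $m$ to $m+1$ equal weights, or from $(5,3,0)/8$ to $(4,2,2)/8$. If $\eta$ has $m$ equal positions, then $\theta\preceq\eta$ means $\|\theta\|\le1/m$. Since $\sum_i(\theta_i-c)_+=\int_c^\infty cs^{-2}L_\theta(s)\,\mathrm ds$, the relation $\theta\preceq\eta$ implies that $\eta$ majorizes $\theta$.

\subsection{The main results}

\begin{theorem}\label{thm:1}
Let $\bX=(X_1,\dots,X_n)$ be conditionally subscalable; for instance, its components may be independent and subscalable, with different distributions.
\begin{enumerate}[(i)]
\item For all $(\eps_1,\dots,\eps_n)\in\Delta_n$ and $t\in\R$,
\begin{equation}\label{eq:loo}
\p\Big(\sum_{i=1}^n(1-\eps_i)X_i>t\Big)\ \ge\ \sum_{k=1}^n\eps_k\,\p\Big(\sum_{i\ne k}X_i>t\Big).
\end{equation}
\item Let $\theta\in\Delta_n$ and $N=N(\theta)$. There are random portfolios $\Theta^1,\dots,\Theta^N=\theta$, independent of $\bX$ and taking finitely many values, such that
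\[
N(\Theta^m)=m,\qquad\E[\Theta^m]=\theta,\qquad\|\Theta^m\|\le\|\theta\|\vee\frac1m\qquad\text{for }m\in[N],
\]
and
\begin{equation}\label{eq:baskets}
\Theta^1\cdot\bX\lst\Theta^2\cdot\bX\lst\cdots\lst\Theta^N\cdot\bX=\theta\cdot\bX.
\end{equation}
Their distribution depends only on $\theta$.
\item If $\bX$ is also exchangeable, then $\bar X_m\lst\theta\cdot\bX$ for all $m\in[n]$ and $\theta\in\Delta_n$ with $\|\theta\|\le1/m$. In particular, $\bar X_1\lst\bar X_2\lst\cdots\lst\bar X_n$.
\end{enumerate}
\end{theorem}

To read \eqref{eq:loo}, consider an agent who holds all $n$ risks. The agent can either cede the fraction $\eps_i$ of each risk $i$, or cede one whole risk, drawn with probabilities $\eps_1,\dots,\eps_n$. The expected exposures are the same, yet the lottery is at least as safe at every capital level. Part (ii) repeats this step. For independent losses, the comparison of the two ends of \eqref{eq:baskets} is the one-basket inequality of \cite{V}. For iid super-Pareto losses, it gives \eqref{eq:CEW} and, through \eqref{eq:model}, the version with triggering events in \cite{CEW}.

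The intermediate terms of \eqref{eq:baskets}, and the bound on their largest weights, matter when full concentration is prohibited. Let $\VaR_p(X)=\inf\{t:\p(X\le t)\ge p\}$ for $p\in(0,1)$.

\begin{corollary}\label{cor:limit}
Let $\bX$ be conditionally subscalable, $p\in(0,1)$, $u\in[1/n,1]$ and $m=\lceil1/u\rceil$. For each $\theta\in\Delta_n$ with $\|\theta\|\le u$, there is $\eta\in\Delta_n$ with
\[
\|\eta\|\le u,\qquad N(\eta)=m,\qquad\VaR_p(\eta\cdot\bX)\le\VaR_p(\theta\cdot\bX).
\]
In particular, if $u=1/m$, then some equally weighted portfolio of $m$ risks minimizes $\VaR_p(\theta\cdot\bX)$ subject to $\|\theta\|\le u$.
\end{corollary}

We now turn to two arbitrary portfolios of iid losses.

\begin{theorem}\label{thm:2}
For $\theta,\eta\in\Delta_n$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\theta\preceq\eta$.
\item $\eta\cdot\bX\lst\theta\cdot\bX$ for every $\bX$ with iid max-subscalable components.
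\item On some probability space there are two vectors $\mathbf Y$ and $\mathbf Y'$, each with iid Fr\'echet(1) components, and a random injection $\sigma:\{j:\eta_j>0\}\to\{i:\theta_i>0\}$, such that almost surely
\begin{equation}\label{eq:match}
\eta_jf(Y'_j)\le\theta_{\sigma(j)}f(Y_{\sigma(j)})
\end{equation}
for all $j$ with $\eta_j>0$ and all functions $f\ge0$ with $f(y)/y$ increasing.
\end{enumerate}
\end{theorem}

Statement (iii) is a pathwise form of the diversification penalty. Every loss in the concentrated portfolio is matched with a different loss, at least as large, in the diversified portfolio. One coupling serves all max-subscalable distributions at once. It ranks the totals, and also every increasing symmetric function of the position losses, such as the largest loss or the number of losses above a retention.

Each tail condition is forced by a special case of the corresponding conclusion.

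\begin{proposition}\label{prop:nec}
Let $X_1,X_2,\dots$ be iid and non-negative.
\begin{enumerate}[(i)]
\item $X_1$ is subscalable if and only if $\frac1m\sum_{i=1}^m\xi_iX_i$ is increasing in $m$ with respect to $\lst$ for every iid Bernoulli sequence $(\xi_i)$ independent of $(X_i)$.
\item $X_1$ is max-subscalable if and only if $\frac1m\max_{i\in[m]}X_i$ is increasing in $m$ with respect to $\lst$.
\end{enumerate}
\end{proposition}

Our last result concerns the super-Pareto class itself. The question in Remark 4 of \cite{CEW} is whether
\begin{equation}\label{eq:SP}
\eta\cdot\bX\lst\theta\cdot\bX\quad\text{for every $\bX$ with iid super-Pareto components}
\end{equation}
holds whenever $\eta$ majorizes $\theta$.

\begin{theorem}\label{thm:3}
Let $\theta,\eta\in\Delta_n$. If $\theta\preceq\eta$, then \eqref{eq:SP} holds. If \eqref{eq:SP} holds, then
\begin{equation}\label{eq:H}
\sum_{i=1}^n\theta_i(\theta_i\wedge c)\le\sum_{i=1}^n\eta_i(\eta_i\wedge c)\quad\text{for all }c>0.
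\end{equation}
Moreover:
\begin{enumerate}[(i)]
\item If $N(\theta)\le N(\eta)$, then \eqref{eq:SP} holds if and only if $\theta$ is a permutation of $\eta$.
\item If $\theta=(1/n,\dots,1/n)$, then \eqref{eq:SP} holds if and only if every position of $\eta$ is at least $1/n$.
\end{enumerate}
\end{theorem}

Thus, for any two portfolios that have the same number of positions and are not permutations of each other, the majorization inequality fails for some super-Pareto distribution. A penalty that holds across the whole class requires new risks to be added.

\subsection{Proof of Theorem \ref{thm:1}}

Step (a) reduces \eqref{eq:loo} to one estimate for each coordinate, and step (b) proves that estimate. Step (c) derives (ii) by removing positions one at a time, and step (d) gives (iii).

(a) If some $\eps_k$ equals $1$, then \eqref{eq:loo} is an equality, so assume that $\eps_k<1$ for all $k$. Let $K=\{k:\eps_k>0\}$, and define
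\[
R_k=t-\sum_{j\in[n]\setminus\{k\}}X_j\quad(k\in K),\qquad R=\sum_{k\in K}\eps_kR_k=t-\sum_{j=1}^n(1-\eps_j)X_j .
\]
Inequality \eqref{eq:loo} reads $\sum_{k\in K}\eps_k\p(R_k<0)\le\p(R<0)$. Subtracting $\sum_{k\in K}\eps_k\p(R_k<0,\,R<0)$ from both sides, we see that it is equivalent to
\begin{equation}\label{eq:balance}
\sum_{k\in K}\eps_k\,\p(R_k<0\le R)\ \le\ \sum_{i\in K}\eps_i\,\p(R<0\le R_i).
\end{equation}

We distribute the left-hand side among the indices $i$ with $R_i>0$. Put
\[
D=\sum_{i\in K}\eps_i(R_i)_+,\qquad B=\sum_{k\in K}\eps_k\id_{\{R_k<0\le R\}} .
\]
If $B>0$, then some $R_k$ is negative while the weighted average $R$ is not, and so $D>0$. With the convention $0/0=0$, the left-hand side of \eqref{eq:balance} is therefore
\[
\E[B]=\sum_{i\in K}\eps_i\,\E\Big[\frac{(R_i)_+}{D}\,B\Big].
\]
Note that $R_i$ is a function of $\bX_{-i}$. Hence \eqref{eq:balance} follows once we show, for each $i\in K$, that
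\begin{equation}\label{eq:fibre}
\E\Big[\frac{R_i}{D}\,B\ \Big|\ \bX_{-i}\Big]\le\p(R<0\mid\bX_{-i})\quad\text{almost surely on }\{R_i>0\}.
\end{equation}

(b) Fix $i\in K$ and a value $(x_k)_{k\ne i}$ of $\bX_{-i}$ for which $r:=R_i>0$ and the conditional survival function $G$ of $X_i$ is subscalable. In this step, sums over $k$ run over $K\setminus\{i\}$. As functions of the value $x$ of $X_i$,
\[
R_k=a_k-x\quad\text{with }a_k=r+x_k\ge r,\qquad\qquad R=(1-\eps_i)(z-x),
\]
where $z$ is the solution of
\begin{equation}\label{eq:z}
\eps_ir+\sum_k\eps_k(a_k-z)=0 .
\end{equation}
The right-hand side of \eqref{eq:fibre} is thus $G(z)$, and $B=\sum_k\eps_k\id_{\{a_k<x\le z\}}$.

The function $D(x)=\eps_ir+\sum_k\eps_k(a_k-x)_+$ is positive and decreasing. By \eqref{eq:z}, the positive and negative parts balance at $x=z$. Therefore
\begin{equation}\label{eq:D}
D(x)\ge D(z)=\sum_k\eps_k(z-a_k)_+>0\quad\text{for }x\le z .
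\end{equation}
If $a_k<z$, subscalability gives $G(a_k)\le(z/a_k)G(z)$. Since $a_k\ge r$, it follows that
\begin{equation}\label{eq:tail}
G(a_k)-G(z)\le\frac{z-a_k}{a_k}\,G(z)\le\frac{z-a_k}{r}\,G(z).
\end{equation}
By \eqref{eq:D} and \eqref{eq:tail}, the left-hand side of \eqref{eq:fibre} is at most
\[
\frac r{D(z)}\sum_{k:\,a_k<z}\eps_k\big(G(a_k)-G(z)\big)\le\frac{G(z)}{D(z)}\sum_k\eps_k(z-a_k)_+=G(z).
\]
This proves \eqref{eq:fibre}, and hence (i).

(c) We remove positions by the elimination rule that \cite{T} introduced for survey sampling. Let $\theta\in\Delta_n$ have $N\ge2$ positions, and let $J=\{i:\theta_i>0\}$. The function $c\mapsto\sum_{i\in J}(1-\theta_i/c)_+$ is continuous and strictly increasing on $[\min_{i\in J}\theta_i,\infty)$, where it goes from $0$ to $N$. Let $c$ be the point at which it equals $1$. Put
\[
w_i=\theta_i\vee c,\qquad\eps_i=(1-\theta_i/c)_+\qquad(i\in J),
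\]
and $w_i=\eps_i=0$ for $i\notin J$. Then $(\eps_1,\dots,\eps_n)\in\Delta_n$ and $(1-\eps_i)w_i=\theta_i$. Also $w_i-\theta_i=c\eps_i$, so $\sum_iw_i=1+c$.

Independently of $\bX$, draw an index $k$ with probability $\eps_k$, and let $\Theta$ be the vector $w$ with its $k$th entry replaced by $0$. Since $\eps_k>0$ implies $w_k=c$, the vector $\Theta$ is a portfolio with $N-1$ positions. Each of them is at least $c$, so $c\le1/(N-1)$. Thus
\[
\E[\Theta]=\theta,\qquad\|\Theta\|\le\|\theta\|\vee\frac1{N-1}.
\]
Part (i), applied to $(w_1X_1,\dots,w_nX_n)$, states that $\Theta\cdot\bX\lst\theta\cdot\bX$.

Now set $\Theta^N=\theta$, and obtain $\Theta^{m-1}$ by applying this construction to the realized value of $\Theta^m$. Conditioning on $\Theta^m$ gives $\Theta^{m-1}\cdot\bX\lst\Theta^m\cdot\bX$. The other assertions of (ii) follow by downward induction on $m$.

(d) If $\|\theta\|\le1/m$, then $N(\theta)\ge m$. The portfolio $\Theta^m$ has $m$ positions, none larger than $1/m$, so all of them equal $1/m$. By exchangeability, $\Theta^m\cdot\bX$ is distributed as $\bar X_m$, and \eqref{eq:baskets} gives $\bar X_m\lst\theta\cdot\bX$. Taking $\theta$ with $m+1$ equal positions completes the proof of (iii). \qed

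\subsection{Proof of Theorem \ref{thm:2}}

The implication (iii)$\Rightarrow$(ii) follows by summing \eqref{eq:match} and using Proposition \ref{prop:classes} (i). Steps (a)--(c) prove (i)$\Rightarrow$(iii), and step (d) proves (ii)$\Rightarrow$(i). A weight plays two roles: it sets the rate at which large losses occur in a position, and it sets the scale at which $f$ is evaluated. The idea is to change these two separately.

(a) A \emph{system} is a finite list of pairs $(a,s)$ of positive numbers, called the rate and the label. Each pair generates a point $(Z,s)$, where $Z$ is exponential with rate $a$, independently of the other pairs. For two systems, write $\mathcal A\to\mathcal B$ if their points can be coupled so that, almost surely, each point $(Z',s')$ of $\mathcal A$ is matched with a different point $(Z,s)$ of $\mathcal B$ with $Z\le Z'$ and $s\le s'$. This relation is transitive, as one sees by gluing couplings and composing matchings.

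We claim that $\mathcal A\to\mathcal B$ if $\mathcal B$ is obtained from $\mathcal A$ by one of the following moves:
\begin{enumerate}
\item[(M1)] lowering a label;
\item[(M2)] replacing $(a,s)$ by $(a',s)$ and $(b',s)$, where $a'+b'=a$;
\item[(M3)] replacing $(a,s)$ and $(b,s)$ by $(a',s)$ and $(b',s)$, where $a'+b'=a+b$ and $|a'-b'|\le|a-b|$.
\end{enumerate}
Points not involved in a move are matched with themselves. The claim is clear for (M1). For (M2), it holds because the minimum of the two new variables is exponential with rate $a$. For (M3), it is the two-variable case of a theorem of \cite{PS}, and we include the argument. Take independent exponential variables with rates $\mu+d$ and $\mu-d$, where $0\le d<\mu$. Their minimum is exponential with rate $2\mu$. It is independent of their absolute difference, whose survival function at $x\ge0$ is
\[
\frac{\mu+d}{2\mu}e^{-(\mu-d)x}+\frac{\mu-d}{2\mu}e^{-(\mu+d)x}=e^{-\mu x}\Big(\cosh(dx)+\frac d\mu\sinh(dx)\Big).
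\]
This expression is increasing in $d$. When $d$ is lowered, we can therefore keep the minimum unchanged and decrease the maximum, as required.

(b) Suppose that $\theta\preceq\eta$. Discard the zero weights and arrange the positions of both portfolios in decreasing order. We show that moves (M1)--(M3) turn the system $\{(\eta_j,\eta_j)\}_j$ into the system $\{(\theta_k,\theta_k)\}_k$.

Let $s_k=\theta_1+\dots+\theta_k$ and $u_j=\eta_1+\dots+\eta_j$, with $s_0=u_0=0$. The intervals $I_k=(s_{k-1},s_k]$ partition $(0,1]$, and so do the intervals $J_j=(u_{j-1},u_j]$. We have
\begin{equation}\label{eq:meet}
I_k\cap J_j\ne\emptyset\quad\Longrightarrow\quad\theta_k\le\eta_j .
\end{equation}
Indeed, if the intervals meet and $\theta_k>\eta_j$, then $L_\theta(\eta_j)\ge s_k>u_{j-1}\ge L_\eta(\eta_j)$, which contradicts $\theta\preceq\eta$. By \eqref{eq:meet}, no $J_j$ is a proper subset of $I_k$. Hence $I_k$ meets at most two of the intervals $J_j$.

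We proceed in stages $k=1,\dots,N(\theta)$. At the start of stage $k$, the system will consist of $(\theta_i,\theta_i)$ for $i<k$, together with one pair for each non-empty \emph{piece} $J_j\cap(s_{k-1},1]$. The rate of this pair is the length of the piece. Its label is $\eta_j$, except that the leftmost piece may have label $\theta_{k-1}$. This description is correct for $k=1$.

At stage $k$, each piece that meets $I_k$ has label at least $\theta_k$, by \eqref{eq:meet} and because $\theta_{k-1}\ge\theta_k$. Lower these labels to $\theta_k$ by (M1). There are two cases.
\begin{itemize}
\item If $I_k$ meets one piece, that piece has length $a\ge\theta_k$. If $a>\theta_k$, use (M2) to split its rate into $\theta_k$ and $a-\theta_k$.
\item If $I_k$ meets two pieces, the left one has length $a<\theta_k$. The right one is a whole interval $J_j$, and has length $b\ge\theta_k$ by \eqref{eq:meet}. Since $a<\theta_k\le b$, move (M3) replaces the rates $a$ and $b$ by $\theta_k$ and $a+b-\theta_k$.
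\end{itemize}
In both cases we have created the pair $(\theta_k,\theta_k)$. Any leftover rate has label $\theta_k$ and equals the length of the leftmost piece in $(s_k,1]$. So the description is correct at the start of the next stage. No piece remains after the last stage.

(c) By (a) and (b), there are independent exponential variables $Z'_j$ with rates $\eta_j$, independent exponential variables $Z_i$ with rates $\theta_i$, and a random injection $\sigma$ such that
\[
Z_{\sigma(j)}\le Z'_j\qquad\text{and}\qquad\theta_{\sigma(j)}\le\eta_j .
\]
Put $Y'_j=1/(\eta_jZ'_j)$ and $Y_i=1/(\theta_iZ_i)$, and use further independent Fr\'echet(1) variables for the zero weights. Then each of $\mathbf Y$ and $\mathbf Y'$ has iid Fr\'echet(1) components, and
\[
\eta_jY'_j\le\theta_{\sigma(j)}Y_{\sigma(j)},\qquad Y'_j\le Y_{\sigma(j)} .
\]
The second inequality gives $f(Y'_j)/Y'_j\le f(Y_{\sigma(j)})/Y_{\sigma(j)}$. Multiplying this by the first gives \eqref{eq:match}.

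(d) For necessity we use losses that are rarely positive. The following lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:rare}
If $\bX$ has iid non-negative components, $\theta\in\Delta_n$ and $t>0$, then
\[
\Big|\p(\theta\cdot\bX>t)-\sum_{i=1}^n\p(\theta_iX_i>t)\Big|\le\binom n2\,\p(X_1>0)^2 .
\]
\end{lemma}

Assume (ii) and fix $c\in(0,1)$. Choose $c'\in(c,1)$ such that neither portfolio has a weight in $(c,c']$. Let $v$ be the continuous function that equals $1$ on $[0,c]$, equals $0$ on $[c',\infty)$, and is affine in between. With $\kappa=(c'-c)/c'$, put
\[
\psi(s)=(s\wedge1)(1+\kappa v(s)),\qquad s\ge0 .
\]
The function $\psi$ is increasing, because $\psi'(s)\ge1-\kappa c'/(c'-c)=0$ on $(c,c')$. Also, $\psi(s)/s$ is decreasing. Hence, for $q>0$, the formula $F(x)=\exp(-q\psi(1/x))$, $x>0$, defines a max-subscalable distribution with mass $e^{-q}$ at zero. By Lemma \ref{lem:rare}, as $q\downarrow0$,
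\[
\p(\theta\cdot\bX>1)=q\sum_{i=1}^n\psi(\theta_i)+O(q^2)=q\big(1+\kappa-\kappa L_\theta(c)\big)+O(q^2).
\]
The same expansion holds for $\eta$, so (ii) gives $L_\theta(c)\le L_\eta(c)$. For $c\ge1$ both sides vanish. This proves (i). \qed

\subsection{A few remarks}

\begin{remark}[Equality]
Under subscalability alone, no step of \eqref{eq:chain} need be strict at all levels. Fix $m\ge1$ and $q\in(0,1)$. Let $X=m\xi Y$, where $Y$ is Pareto(1) and $\xi$ is an independent Bernoulli variable with mean $q$. Two positive copies of $X$ have sum larger than $m+1$ almost surely. Hence
\[
\p(\bar X_{m+1}\le1)=(1-q)^{m+1}+(m+1)q(1-q)^m\,\frac1{m+1}=(1-q)^m=\p(\bar X_m\le1).
\]
\end{remark}

\begin{remark}[A penalty that is not monotone]\label{rem:notformal}
Let $\psi(s)$ be the Lebesgue measure of the part of $[0,1]\cup[2,3]$ that lies in $[0,s]$. Define $F(x)=\exp(-q\psi(1/x))$ for $x>0$, with the remaining mass at zero. The function $\psi$ is subadditive. By Theorem 1 of \cite{CS}, inequality \eqref{eq:CEW} holds for all $n$ and all weights whenever $F$ has essential infimum zero and $s\mapsto-\log F(1/s)$ is subadditive. So it holds here. On the other hand, Lemma \ref{lem:rare} gives
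\[
\p(\bar X_2>1/6)=4q+O(q^2),\qquad\p(\bar X_3>1/6)=3q+O(q^2).
\]
Thus $\bar X_2\lst\bar X_3$ fails for small $q$.
\end{remark}

\begin{remark}[Why majorization fails]
For an explicit instance of Theorem \ref{thm:3} (i), let $g(x)=(1+x)\wedge(2+x/2)$, and let $X\ge0$ have $\p(X>x)=q/g(x)$ for $x\ge0$, where $q\in(0,1)$. This distribution is super-Pareto, and Lemma \ref{lem:rare} gives
\[
\p\Big(\frac{X_1+X_2}2>1\Big)=\frac23\,q+O(q^2),\qquad\p\Big(\frac{2X_1+X_2}3>1\Big)=\frac{24}{35}\,q+O(q^2).
\]
For small $q$, the less balanced portfolio is more likely to exceed $1$. An intuitive explanation is suggested by the ``deadly risks'' of \cite{M}. A super-Pareto loss can be close to a mixture of a bounded loss and an infinite one. The probability of an infinite total depends only on the number of positions. For a fixed number of positions, the comparison is then decided by the bounded part, on which diversification has its usual effect.
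\end{remark}

\begin{remark}[What is not proved]\label{rem:open}
Theorem \ref{thm:3} places the exact order for the super-Pareto class between the large-exposure order and condition \eqref{eq:H}. These differ: $\theta=(4,1,1)/6$ and $\eta=(3,3,0)/6$ satisfy \eqref{eq:H}, although $\eta$ does not even majorize $\theta$. We do not know whether \eqref{eq:H} is sufficient for \eqref{eq:SP}. If it is, then $\bar X_m\lst\theta\cdot\bX$ holds for iid super-Pareto losses whenever $\sum_i\theta_i^2\le1/m$.

We also do not know whether ``max-subscalable'' can be replaced by ``subscalable'' in Theorem \ref{thm:2} (ii). By Theorem \ref{thm:1} (iii), it can when $\eta$ has equal positions. Finally, \cite{CEW} prove \eqref{eq:CEW} under weak negative association, and we make no claim about \eqref{eq:chain} under that assumption.
\end{remark}

\section{Conclusion}\label{sec:3}

For iid subscalable losses, and hence for iid super-Pareto losses, the diversification penalty increases with each risk added to an equally weighted pool. Behind this is the leave-one-out inequality of Theorem \ref{thm:1}. It also applies to subscalable losses with different distributions and dependent triggers, and it shows that a VaR minimizer facing a common position limit need hold no more risks than the limit requires. Majorization does not rank super-Pareto portfolios. The large-exposure order does, and it is the exact order for max-subscalable losses. The remaining questions are listed in Remark \ref{rem:open}.

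\appendix
\section{Proofs of all other results}\label{app}

\begin{proof}[Proof of Proposition \ref{prop:classes}]
(i) Let $H=-\log F$, which is decreasing. The function $\phi(h)=(1-e^{-h})/h$, with $\phi(0)=1$, is decreasing. Hence $x(1-F(x))=xH(x)\,\phi(H(x))$ is a product of non-negative increasing functions.

Next, let $f(y)=\inf\{x>0:H(x)\le1/y\}$. This is the quantile of $X$ at level $e^{-1/y}$, so $f(Y)$ is distributed as $X$. For $\lambda\ge1$, we have $H(x)\le\lambda H(\lambda x)$. Thus $H(\lambda x)\le1/(\lambda y)$ implies $H(x)\le1/y$, and therefore $f(\lambda y)\ge\lambda f(y)$.

(ii) Let $F$ be the distribution function of $X-z$, and put $v=1/(1-F)-1$. This function is non-negative, strictly increasing and concave on $[0,\infty)$. So $v(x)>0$ for $x>0$, and $x/v(x)$ is increasing. Since $s\mapsto s\log(1+1/s)$ is increasing, so is
\[
-x\log F(x)=\frac x{v(x)}\cdot v(x)\log\Big(1+\frac1{v(x)}\Big).
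\]

If $X$ is regular, it is distributed as $f(Y)$, where $Y$ is Pareto(1) and $f(\lambda y)\ge\lambda f(y)$ for $\lambda\ge1$ and $y\ge0$. Given $Y\ge\lambda$, the ratio $Y/\lambda$ is again Pareto(1). Hence
\[
\p(X>\lambda x)\ge\p\big(f(Y/\lambda)>x,\ Y\ge\lambda\big)=\p(X>x)/\lambda,
\]
which is subscalability.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:limit}]
Since $\|\theta\|\le u$, we have $N(\theta)\ge m$. Let $t=\VaR_p(\theta\cdot\bX)$. By Theorem \ref{thm:1} (ii),
\[
\p(\Theta^m\cdot\bX\le t)\ge\p(\theta\cdot\bX\le t)\ge p .
\]
As $\Theta^m$ is independent of $\bX$, one of its values $\eta$ satisfies $\p(\eta\cdot\bX\le t)\ge p$. This portfolio has $m$ positions, and $\|\eta\|\le u\vee(1/m)=u$. If $u=1/m$, then $\eta$ is one of the finitely many portfolios with $m$ equal positions, so the best of these is optimal.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rare}]
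Let $M$ be the number of positive components of $\bX$. The difference $\id_{\{\theta\cdot\bX>t\}}-\sum_i\id_{\{\theta_iX_i>t\}}$ vanishes if $M\le1$. Otherwise its absolute value is at most $M-1\le\binom M2$. Finally, $\E\big[\binom M2\big]=\binom n2\p(X_1>0)^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
Let $G\ge0$ be decreasing on $(0,\infty)$. We first note that $xG(x)$ is increasing if and only if $mG(mt)$ is increasing in the integer $m\ge1$ for every $t>0$. Only one direction needs proof. The second property gives $xG(x)\le y'G(y')$ whenever $y'/x>1$ is rational. For $x<y$, take such $y'$ decreasing to $y$. Then $xG(x)\le y'G(y)\to yG(y)$.

(i) If $X_1$ is subscalable, so is $\xi_1X_1$, and Theorem \ref{thm:1} (iii) applies. Conversely, let $q=\E[\xi_1]$. By Lemma \ref{lem:rare}, for $t>0$,
\[
\p\Big(\frac1m\sum_{i=1}^m\xi_iX_i>t\Big)=qm\,\p(X_1>mt)+O(q^2).
\]
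Letting $q\downarrow0$ shows that $m\p(X_1>mt)$ is increasing in $m$. Hence $X_1$ is subscalable.

(ii) The stated monotonicity means that $F(mt)^m$ is decreasing in $m$ for each $t>0$. This forces $F(t)>0$, since otherwise $F(mt)=0$ for all $m$. The observation above, with $G=-\log F$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
That $\theta\preceq\eta$ implies \eqref{eq:SP} follows from Theorem \ref{thm:2} and Proposition \ref{prop:classes} (ii).

Suppose that \eqref{eq:SP} holds. For $b,c,\kappa>0$, the function $g(x)=b+x+\kappa(1\wedge cx)$ is strictly increasing and concave on $[0,\infty)$. For $q\in(0,b)$, a non-negative $X$ with $\p(X>x)=q/g(x)$, $x\ge0$, is therefore super-Pareto. Apply Lemma \ref{lem:rare} with $t=1$ and let $q\downarrow0$. This gives
\[
\sum_{i=1}^n\frac{\theta_i}{1+b\theta_i+\kappa(\theta_i\wedge c)}\ \ge\ \sum_{i=1}^n\frac{\eta_i}{1+b\eta_i+\kappa(\eta_i\wedge c)} .
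\]
Let $b\downarrow0$. Both sides then equal $1$ at $\kappa=0$, and comparing their right derivatives there gives \eqref{eq:H}.

(i) Only necessity needs proof. Write $C_\theta(c)=\sum_i\theta_i(\theta_i\wedge c)$. We have $c-C_\theta(c)=\sum_i\theta_i(c-\theta_i)_+$, and $\int_0^\infty2c^{-3}\,s(c-s)_+\,\mathrm dc=1$ for every $s>0$. Hence
\[
N(\theta)-N(\eta)=\int_0^\infty\frac2{c^3}\big(C_\eta(c)-C_\theta(c)\big)\,\mathrm dc .
\]
Under \eqref{eq:SP}, the integrand is continuous and non-negative. So $N(\theta)\le N(\eta)$ forces $C_\theta=C_\eta$. The right derivative of $C_\theta$ is $L_\theta$, and the size of the jump of $L_\theta$ at $s>0$ is $s$ times the number of positions equal to $s$. Thus $\theta$ and $\eta$ have the same positions, with the same multiplicities.

(ii) If every position of $\eta$ is at least $1/n$, then $\theta\preceq\eta$, and \eqref{eq:SP} holds. Conversely, \eqref{eq:H} with $c=1/n$ reads $1/n\le\sum_i\eta_i\big(\eta_i\wedge(1/n)\big)$. This forces $\eta_i\ge1/n$ whenever $\eta_i>0$.
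\end{proof}

\end{document}
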